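# Screening With Auxiliary Variables Under Arbitrary Dependence

Claude

*Autonomous unpublished manuscript*

A common way to set a cutoff in feature screening is to add $d$ artificial noise variables and keep the predictors that outscore all of them. The known guarantee for this rule treats the null predictors as exchangeable with the artificial ones, which excludes dependence among them. We ask how badly the rule can perform when their joint distribution is unrestricted. For sure independent ranking and screening with $m$ null predictors, we prove that $r$ or more of them are retained with probability at most $\{1+o(1)\}m/(m+rd)$, uniformly in $m$, $r$, and the joint distribution. Blocks of $r$ duplicated predictors attain $m/(m+rd)$ exactly. The bound follows from a comparison with a geometric distribution, which also shows that independence is asymptotically least favorable for every increasing concave loss. The result needs only marginal moment conditions when $\log d=o(n^{1/3})$, and the exponent $1/3$ cannot be raised. For normal predictors and a continuous response, $d$ may grow arbitrarily fast.

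KEY WORDS: Auxiliary variables; Feature screening; Generalized familywise error rate; Šidák's inequality.

## 1. INTRODUCTION

When predictors far outnumber observations, an analysis often begins by ranking them with a marginal utility and discarding most of them (Fan and Lv 2008). One must then decide where to cut the ranking. A simple device is to compare the predictors with simulated noise (Stoppiglia et al. 2003; Luo, Stefanski, and Boos 2006). In their sure independent ranking and screening (SIRS) procedure, Zhu et al. (2011) generate $d$ independent normal variables and retain every predictor whose utility exceeds all $d$ artificial utilities. Their theorem 3 bounds the probability of retaining $r$ or more inactive predictors, out of $p$ candidates, by $\{1-r/(p+d)\}^d$. Its proof requires the inactive and artificial scores to be jointly exchangeable.

Real predictors are dependent, and the artificial variables know nothing about that dependence. Later work has mostly responded by changing the procedure, through knockoffs (Liu et al. 2022), data splitting (Guo et al. 2023), or a model for groups of correlated variables (Machkour, Muma, and Palomar 2025). We ask instead which dependence structure is worst for the original rule, and how bad it is.

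The closest results come from multiple testing. For $r=1$ and jointly normal predictors that are not standardized by their sample variances, the Gaussian correlation inequality shows that independence is worst (Šidák 1967; Royen 2014; see also Jin, Ke, and Wang 2026). For $r\ge2$, the event of making fewer than $r$ errors is not convex, so that inequality does not apply. The general bound is then Markov's inequality (Lehmann and Romano 2005), with refinements under positive or weak dependence (Sarkar 2008; Datta and Dey 2026). Under arbitrary Gaussian correlation, Ramdas (2026) compares capped sums of convex scores with their independent counterparts, but the indicator of selection is not a convex score. Zhang (2026) proves that independent groups of duplicates are extremal for the Simes test at sufficiently small levels in each fixed dimension, and Wei (2026) bounds the size of that test in all dimensions up to a factor $e$. These results do not determine the worst case of the screening rule.

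In this article we determine it. Let $V$ be the number of null predictors retained out of $m$. We show that, for every $r$, the variable $\lfloor V/r\rfloor$ is asymptotically smaller in the increasing concave order than a geometric variable with mean $m/(rd)$. Independent blocks of $r$ duplicates are extremal. This extends Šidák's comparison from the largest score to the $r$th largest, and it does not require normal predictors.

The proof conditions on one score and varies it, as in arguments based on positive regression dependence (Benjamini and Yekutieli 2001) and in the work of Wei (2026). Two-sided Gaussian scores need not have that property. We show that convexity forces an approximate version of it within the extreme tail. We then arrange the comparison so that it never leaves the tail, by letting the mean of the geometric variable be the observed density of moderately extreme scores.

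Section 2 states the results, and Section 3 shows that they are sharp. The proofs are in the Appendix.

## 2. THE WORST CASE OF THE THRESHOLDING RULE

### 2.1 The Screening Procedure

Let $(\mathbf x_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(\mathbf x,Y)$, where $\mathbf x=(X_1,\dots,X_p)^{\mathrm T}$. The response may be multivariate, in which case $y<y'$ is understood coordinatewise. Write $\bar X_k$ and $\hat\sigma_k^2=n^{-1}\sum_i(X_{ik}-\bar X_k)^2$ for the sample mean and variance of $X_k$. The SIRS utility is

$$
\tilde\omega_k=\frac1n\sum_{j=1}^n\Big\{\frac1n\sum_{i=1}^n\frac{X_{ik}-\bar X_k}{\hat\sigma_k}\mathbf 1(Y_i<Y_j)\Big\}^2,
$$

with $\tilde\omega_k=0$ if $\hat\sigma_k=0$. The same utility is computed for $d$ independent standard normal auxiliary variables, generated independently of the data. If $C_d$ is the largest of these $d$ values, the selected set is $\widehat{\mathcal A}=\{k:\tilde\omega_k>C_d\}$.

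Let $\mathcal N$ index $m\ge1$ null predictors, in the sense of Condition (C1) below, and put

$$
V=|\widehat{\mathcal A}\cap\mathcal N|.
$$

We write $G(\lambda)$ for a geometric variable with mean $\lambda$, so that $P\{G(\lambda)\ge j\}=\{\lambda/(1+\lambda)\}^j$ for $j=0,1,\dots$. The distribution of $(\mathbf x,Y)$ and the numbers $p$, $m$, and $d$ may depend on $n$.

### 2.2 Theoretical Properties

We use three conditions, in which $b$ and $c_0$ are fixed positive constants.

(C1) For each $k\in\mathcal N$, almost surely,
$$
E(X_k\mid Y)=0,\qquad E(X_k^2\mid Y)=1,\qquad E\{\exp(|X_k|/b)\mid Y\}\le2.
$$

(C2) $P(Y_1<Y_2)\ge c_0$.

(C3) $d\to\infty$ and $\log d=o(n^{1/3})$.

Condition (C1) holds if each null predictor, taken alone, is independent of $Y$, standardized, and uniformly subexponential. It says nothing about their joint distribution, which may even vary with $Y$. An inactive predictor that is marginally related to $Y$ through the active ones is not null in this sense. Condition (C2) keeps the utility from degenerating, and it holds for any fixed nonconstant univariate response. Condition (C3) concerns only $d$. There is no restriction on $p$ or $m$.

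**Theorem 1.** *Under Conditions (C1)–(C3), there is a sequence $e_n\to0$, depending only on $b$, $c_0$, and the sequence $d$, such that*

$$
E\phi(\lfloor V/r\rfloor)\le(1+e_n)\,E\phi\Big\{G\Big(\frac m{rd}\Big)\Big\}\tag{2.1}
$$

*for every integer $r\ge1$ and every nondecreasing concave function $\phi:\{0,1,\dots\}\to[0,\infty)$. In particular,*

$$
P(V\ge r)\le(1+e_n)\frac m{m+rd}.\tag{2.2}
$$

The second statement is the case $\phi(v)=\min(v,1)$. The error is relative, so the bound remains informative when $r$ is large. For normal predictors the growth restriction can be removed.

**Theorem 2.** *Suppose that $(X_k)_{k\in\mathcal N}$ is multivariate normal with unit variances and an arbitrary correlation matrix, and is independent of a univariate response with a continuous distribution. If $d\to\infty$ at any rate, then (2.1) and (2.2) hold with $e_n\to0$ depending only on the sequence $d$.*

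These bounds do not follow from correct marginal calibration. Suppose we knew only that the null scores had uniform $p$-values. Markov's inequality, applied conditionally on the cutoff, would give the limiting bound $\lambda(1-e^{-1/\lambda})$, where $\lambda=\lim m/(rd)$. That bound is attained by $p$-values on a randomly shifted and randomly labeled grid, each repeated $r$ times. At $\lambda=1$ it equals $0.632$, whereas (2.2) gives $1/2$. Under (C1)–(C3), no joint distribution of the predictors can make their utilities repel one another in this way.

Both theorems are asymptotic, and we do not obtain a rate for $e_n$. We do not know whether (2.2) holds with $e_n=0$ in the setting of Theorem 2.

### 2.3 The Number of Auxiliary Variables

Zhu et al. (2011) take $d=p$ on empirical grounds and leave the choice of $d$ open. The theorems determine it once an error criterion is given.

**Corollary 1.** *Assume the conditions of Theorem 1 or Theorem 2.*

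*(i) If $0<\alpha<1$ and $d\ge m(1-\alpha)/(r\alpha)$, then $P(V\ge r)\le(1+e_n)\alpha$.*

*(ii) If $\widehat{\mathcal A}$ contains at least $s_0\ge1$ predictors outside $\mathcal N$ with probability tending to one, then*

$$
E\frac V{\max(|\widehat{\mathcal A}|,1)}\le E\frac{G(m/d)}{G(m/d)+s_0}+o(1).
$$

Part (i) rearranges (2.2), and in practice $m$ can be replaced by $p$. Part (ii) uses $r=1$ and $\phi(v)=v/(v+s_0)$. Its right side is the limiting bound for independent null predictors, so dependence requires no correction to it. With the default $d=p$, the probability of $r$ or more false selections is at most $(1+e_n)/(r+1)$.

## 3. EXAMPLES

### 3.1 Duplicated Predictors

*Example 1.* Let $m=rM$, and let the null predictors be $M$ independent standard normal variables, each repeated $r$ times. Take $Y$ univariate, continuous, and independent of them, and let $n\ge3$. The $M+d$ distinct utilities are exchangeable and have no ties, so

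$$
P(V\ge jr)=\prod_{i=0}^{j-1}\frac{M-i}{M+d-i},\qquad j=1,\dots,M.
$$

Thus $P(V\ge r)=m/(m+rd)$ exactly, and no smaller $d$ achieves level $\alpha$ in Corollary 1(i). If $M/d\to\lambda\in(0,\infty)$, then $V/r$ converges in distribution to $G(\lambda)$. By Fatou's lemma, (2.1) is then asymptotically an equality for every fixed $\phi$. Nonsingular correlation matrices come arbitrarily close, by continuity.

For instance, take $p=d=2000$, $m=1980$, and $r=20$. The exchangeability bound is about $4.4\times10^{-5}$, while the actual probability is about $0.047$.

The randomness of the cutoff is essential to the extremality of this example. Consider a nonrandom cutoff that is exceeded by four null predictors on average. At least two exceed it with limiting probability $1-5e^{-4}\approx0.908$ under independence, but only $1-e^{-2}\approx0.865$ for duplicated pairs.

### 3.2 Skewed Predictors

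The range in (C3) is the familiar Cramér range for normal approximation of tail probabilities. Beyond it, normal auxiliary variables can fail even when the predictors are independent.

**Theorem 3.** *Let $Y$ be Bernoulli$(1/4)$, and let the null predictors be independent standardized Bernoulli$(1/4)$ variables, independent of $Y$. If $m=d=\lceil\exp(n^\gamma)\rceil$ with $1/3<\gamma<1$, then (C1) and (C2) hold, but $V\to\infty$ in probability.*

## APPENDIX: PROOFS

The letter $C$ denotes positive constants that do not depend on $n$. The variable $\tau$ is standard exponential and independent of everything else.

### A Reduction and Three Lemmas

Since $V\le m$, we may replace $\phi$ by $\phi\{\min(\cdot,m)\}$. This is a nonnegative combination of the constant $1$ and the functions $\min(\cdot,j)$, so it is enough to treat the latter. For an integer $j\ge1$, put

$$
h=1/j,\qquad w=h/r,\qquad \lambda_n=wm/d,\qquad [x]=h\lfloor x/h\rfloor,
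$$

$$
\psi(x)=\min([x],1),\qquad \Gamma_\lambda=hG(\lambda/h),\qquad \Psi(\lambda)=E\psi(\Gamma_\lambda).
$$

Then $\psi(wV)=\min(\lfloor V/r\rfloor,j)/j$. Theorems 1 and 2 therefore follow if

$$
\limsup_{n\to\infty}E\psi(wV)/\Psi(\lambda_n)\le1\tag{A.1}
$$

for every sequence of admissible models and all sequences $r=r_n$ and $j=j_n$.

**Lemma 1.** *Let $f(x,\lambda)=P([x]+\Gamma_\lambda<1)$ and $K(x,\lambda)=\lambda f(x,\lambda)$. Then $f$ is nonincreasing in both arguments, $K$ is nondecreasing in $\lambda$, and $0\le K(x,\lambda)\le1-\psi(x)$. Moreover,*

$$
\psi(x)+K(x,\lambda)-\Psi(\lambda)\le\int_0^xf(y,\lambda)\,dy.\tag{A.2}
$$

*The function $\Psi$ is nondecreasing, concave, and 1-Lipschitz, and $\Psi(\lambda)\ge\lambda/(1+\lambda)$.*

Inequality (A.2) is a form of Stein's equation for the geometric distribution (Peköz 1996). See Daly, Lefèvre, and Utev (2012) for connections between such equations and stochastic orders.

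*Proof.* The variable $\Gamma_\lambda$ is stochastically increasing in $\lambda$, which gives the monotonicity of $f$. Also,

$$
hf(x,\lambda)=E\psi(x+h+\Gamma_\lambda)-E\psi(x+\Gamma_\lambda).
$$

With probability $h/(h+\lambda)$ we have $\Gamma_\lambda=0$, and otherwise $\Gamma_\lambda$ is distributed as $h+\Gamma_\lambda$. Hence

$$
K(x,\lambda)=E\psi(x+\Gamma_\lambda)-\psi(x),
$$

which proves the claims about $K$. Telescoping gives $\int_0^{[x]}f(y,\lambda)\,dy=E\psi(x+\Gamma_\lambda)-\Psi(\lambda)$, and (A.2) follows.

The variable $G(\lambda)$ is mixed Poisson with mean $\lambda\tau$. The Poisson expectation of a nondecreasing concave function is nondecreasing and concave in the mean, so $\Psi$ has these properties. Since $0\le\Psi(\lambda)\le\lambda$, it is 1-Lipschitz. Finally, $\Psi(\lambda)=K(0,\lambda)\ge\lambda\{1-\Psi(\lambda)\}$. ∎

In proving (A.1), we may pass to a subsequence on which $\lambda_n\to\lambda\in[0,\infty]$. The case $\lambda=\infty$ is immediate from Lemma 1. If $\lambda=0$, then because $\psi(x)\le x$, it suffices to prove

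$$
EV\le\{1+o(1)\}m/d.\tag{A.3}
$$

If $0<\lambda<\infty$, it suffices to prove

$$
E\psi(wV)\le\Psi(\lambda)+o(1).\tag{A.4}
$$

The next lemma is the main step toward (A.4). For each $n$, let $U_1,\dots,U_m$ be positive random variables, small values of which represent large scores, and let

$$
\xi(t)=w\,\#\{k:U_k<t\}.
$$

Suppose that for each $k$ the vector $(U_l)_{l\le m}$ is a function of a random element $R_k$ and a random variable $\varrho_k\ge0$, with the following properties for fixed $R_k$. Every $1/U_l$ is a convex function of $\varrho_k\in[0,\infty)$. The variable $U_k$ is a strictly decreasing function of $\varrho_k$, with inverse $\varrho_k(u)$, and has a conditional density $\pi_k$. Write $\xi_k^0$ for $\xi$ evaluated at $\varrho_k=0$.

Given $\eta\in(0,1/4)$ and $\zeta>0$, put $s=\eta^{-2}$. Call the index $k$ *good* if $\varrho_k(\cdot)$ is defined on $[\eta,s]$ and

(a) $\pi_k(t)\le(1+\eta)\pi_k(u)$ for $\eta\le t\le u\le s$;

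(b) $\varrho_k(s)\ge(1-\zeta^2)\varrho_k(\eta)$;

(c) $\xi_k^0(\zeta)\le\eta$.

Whether $k$ is good depends only on $R_k$.

**Lemma 2.** *Suppose that $E\xi(t)\to\lambda t$ for every $t>0$, where $\lambda<\infty$. Suppose also that for each $\eta$ there is a sequence $\zeta=\zeta_n\to0$ such that*

$$
D=w\,\#\{k:\ \eta\le U_k<s,\ k\text{ is not good}\}\to0
$$

*in probability. Then $E\psi\{\xi(\tau)\}\le\Psi(\lambda)+o(1)$.*

*Proof.* Fix $\eta$, and let $n$ be so large that $\zeta s\le\eta$. Write $\xi_{k,u}$ for $\xi$ evaluated at $\varrho_k=\varrho_k(u)$.

Let $k$ be good, $\eta\le t\le u\le s$, and $0<v\le s$. Suppose that $U_l\ge v$ at $\varrho_k(t)$ and that $U_l\ge\zeta$ at $0$. By convexity and (b), the value of $1/U_l$ at $\varrho_k(u)$ is at most $1/v+\zeta\le1/\{(1-\eta)v\}$. With (c), this gives

$$
\xi_{k,u}\{(1-\eta)v\}\le\xi_{k,t}(v)+\eta.\tag{A.5}
$$

Define two random intensities,

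$$
\Lambda=\{\xi(s)+\eta\}/s,\qquad \Lambda'=\xi\{(1-\eta)s\}/s\le\Lambda.
$$

The value of $\xi$ at the $i$th smallest $U_k$ is at most $w(i-1)$. Since $f$ is nonincreasing and lies in $[0,1]$,

$$
\int_0^{\xi(\tau)}f(y,\Lambda)\,dy\le\eta+\int_0^{\xi(\tau)}f(y+\eta,\Lambda)\,dy\le\eta+w\sum_{k:U_k<\tau}f\{\xi(U_k)+\eta,\Lambda\}.
$$

Let $T$ be the part of the last term that comes from good indices with $\eta\le U_k<1/\eta$. The left side of (A.2) never exceeds 1, so

$$
\psi\{\xi(\tau)\}+K\{\xi(\tau),\Lambda\}-\Psi(\Lambda)\le T+\eta+\xi(\eta)+\min(D,1)+\mathbf 1(\tau>1/\eta).\tag{A.6}
$$

Conditioning on $R_k$ gives

$$
ET=w\sum_kE\Big[\mathbf 1(k\text{ good})\int_\eta^{1/\eta}e^{-t}f\Big\{\xi_{k,t}(t)+\eta,\frac{\xi_{k,t}(s)+\eta}s\Big\}\pi_k(t)\,dt\Big].
$$

Let $I=[1/\eta,(1-\eta)s)$, an interval of length $(1-2\eta)s$. Apply (A.5) with $v=t$ and $v=s$, and use (a). For every $u\in I$, the integrand is at most

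$$
(1+\eta)e^{-t}f\big[\xi_{k,u}\{(1-\eta)t\},\ \xi_{k,u}\{(1-\eta)s\}/s\big]\pi_k(u).
$$

We average over $u\in I$ and drop the indicator of goodness. Since $w\,\#\{k:U_k\in I\}\le s\Lambda'$,

$$
\begin{aligned}
ET&\le\frac{1+\eta}{(1-2\eta)s}\int_0^\infty e^{-t}E\Big(w\sum_k\mathbf 1(U_k\in I)\,f[\xi\{(1-\eta)t\},\Lambda']\Big)dt\\
&\le\frac{1+\eta}{1-2\eta}\,EK[\xi\{(1-\eta)\tau\},\Lambda']\\
&\le\frac{1+\eta}{(1-2\eta)(1-\eta)}\,EK\{\xi(\tau),\Lambda\}.
\end{aligned}
$$

The last step uses the monotonicity of $K$ in its second argument, and the bound $e^{-t}/(1-\eta)$ on the density of $(1-\eta)\tau$.

Now take expectations in (A.6). Because $K\le1$, the terms in $K$ cancel up to $C\eta$, and Jensen's inequality gives

$$
E\psi\{\xi(\tau)\}\le\Psi(E\Lambda)+C\eta+o(1).
$$

Here $C$ does not depend on $\eta$, and $E\Lambda\to\lambda+\eta^3$. Letting $\eta\downarrow0$ completes the proof. ∎

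**Lemma 3.** *For each $n$, let $S=S'+W$, where $S'$ and $W$ are independent and nonnegative, and $\sup_nEe^{(1+2\delta)W}<\infty$ for some $\delta\in(0,1]$. Let $P(S>a)=1/d$ and $H(y)=P(S'>y)$. Suppose that*

$$
\frac{H(a-x)}{H(a)}\to e^x\ \text{ locally uniformly in }x,\qquad \frac{H(a-x)}{H(a)}\le Ce^{(1+\delta)x}\ \text{ for }x\ge0.\tag{A.7}
$$

*Then $U=e^{a-S}$ satisfies*

$$
dP(U<t)\to t\quad(t>0),\qquad dP(U<t\mid W)\le C(te^W)^{1+\delta}\quad(t\ge1).\tag{A.8}
$$

*Proof.* We have $P(U<t\mid W)=H(a-W-\log t)$ and $H(a)\le1/d$, which gives the second claim. By uniform integrability, $P(U<t)/H(a)-tEe^W\to0$. Dividing by the case $t=1$ gives the first. ∎

We will verify (A.7) through the survival function $\bar F_J$ of $\chi_J^2/2$. It is asymptotic to a constant multiple of $y^{J/2-1}e^{-y}$, and it is of exact order $(1+y)^{J/2-1}e^{-y}$ on $y\ge0$. Hence $\bar F_J(y-x)/\bar F_J(y)\to e^x$ locally uniformly as $y\to\infty$, and

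$$
\bar F_J(y-x)\le C(1+x)^{1/2}e^x\bar F_J(y),\qquad x,y\ge0.\tag{A.9}
$$

### Proof of Theorem 1

We label the null predictors $1,\dots,m$ and write $\mathbf v_k=(X_{1k},\dots,X_{nk})^{\mathrm T}$. We enlarge $b$ if necessary, so that the auxiliary variables also satisfy (C1). The proof has four steps.

*Step 1: Conditioning on the responses.* Let $\mathbf P$ be the $n\times n$ centering matrix, let $\mathbf B$ have entries $B_{li}=\mathbf 1(Y_i<Y_l)$, and put $\mathbf A_0=n^{-2}\mathbf P\mathbf B^{\mathrm T}\mathbf B\mathbf P$. Then

$$
n\tilde\omega_k=\mathbf v_k^{\mathrm T}\mathbf A_0\mathbf v_k/\hat\sigma_k^2.
$$

The entries of $\mathbf B\mathbf P$ lie in $[-1,1]$, so the diagonal entries of $\mathbf A_0$ are at most $1/n$.

Let $q_i=n^{-1}\#\{l:Y_i<Y_l\}$, with average $\bar q$. Choose $Y_i$ maximal among the responses with $q_i\ge\bar q/2$. At least $n\bar q/2$ responses lie above it, and each of them has $q_l<\bar q/2$. Therefore

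$$
\lambda_{\max}(\mathbf A_0)\ge n^{-3}\|\mathbf P\mathbf B^{\mathrm T}\mathbf 1\|^2=n^{-1}\sum_i(q_i-\bar q)^2\ge\bar q^{\,3}/8.
$$

By (C2) and the bounded differences inequality, $P(\bar q<c_0/2)\le e^{-n/C}$ for large $n$. This event contributes at most $e^{-n/C}\min(1,d\lambda_n)\le2de^{-n/C}\Psi(\lambda_n)$ to $E\psi(wV)$, which is negligible in (A.1). On its complement, $\mathbf A=\mathbf A_0/\lambda_{\max}(\mathbf A_0)$ is positive semidefinite and satisfies

$$
\lambda_{\max}(\mathbf A)=1,\qquad \max_iA_{ii}\le\kappa/n,\qquad\text{where }\kappa=64/c_0^3.\tag{A.10}
$$

We now condition on the responses. It suffices to prove (A.3) and (A.4) for an arbitrary sequence of nonrandom matrices satisfying (A.10). The rows $(X_{ik})_{k\le m}$ are then independent, though not identically distributed. Their entries have mean 0 and variance 1, and satisfy $Ee^{|X_{ik}|/b}\le2$.

Let $1=\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\mathbf A$. Their sum is at most $\kappa$. Along a subsequence, there is thus a fixed $J\ge1$ with $\mu_J\to1$ and $\limsup\mu_{J+1}<1$. Put $S(\mathbf v)=\mathbf v^{\mathrm T}\mathbf A\mathbf v/2$.

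*Step 2: The Gaussian model.* Replace each row by an independent centered normal vector with the same covariance matrix. The resulting columns $\mathbf g_1,\dots,\mathbf g_m$ are jointly normal, and each is $\mathrm N(\mathbf 0,\mathbf I_n)$. Define $a$ by $P\{S(\mathbf g_1)>a\}=1/d$, and set $U_k=\exp\{a-S(\mathbf g_k)\}$. Since $\mu_1=1$ and $Ee^{S(\mathbf g_1)/2}\le C$, we have $a\to\infty$ and $a=O(\log d)$.

Write the $J$ leading eigencoordinates of $\mathbf g_k$ as $\varrho_k\boldsymbol\theta_k$, with $\varrho_k\ge0$ and $\|\boldsymbol\theta_k\|=1$. Then

$$
S(\mathbf g_k)=\gamma_k\varrho_k^2/2+W_k,\qquad \gamma_k=\sum_{i\le J}\mu_i\theta_{ki}^2\in[\mu_J,1],
$$

where $\varrho_k^2\sim\chi^2_J$, $\gamma_k$, and $W_k$ are independent. For a sufficiently small $\delta>0$ and all large $n$,

$$
Ee^{(1+2\delta)W_k}=\prod_{i>J}\{1-(1+2\delta)\mu_i\}^{-1/2}\le C.
$$

The function $H(y)=E\bar F_J(y/\gamma_k)$ satisfies (A.7), by the properties of $\bar F_J$ and because $\mu_J\to1$. Thus (A.8) holds.

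Suppose that $\lambda_n\to\lambda<\infty$. Then $E\xi(t)\to\lambda t$, and we check the remaining hypotheses of Lemma 2. Normal regression gives

$$
\mathbf g_l=\mathbf r_{lk}+\varrho_k\mathbf M_{lk}\boldsymbol\theta_k,
$$

where the $\mathbf M_{lk}$ are nonrandom and $(\mathbf r_{lk})_l$ is independent of $(\varrho_k,\boldsymbol\theta_k)$. Note that $W_k=S(\mathbf r_{kk})$. Take $R_k=\{\boldsymbol\theta_k,(\mathbf r_{lk})_l\}$. Each $1/U_l$ is convex in $\varrho_k$, and

$$
\varrho_k(u)^2=2(a-W_k-\log u)/\gamma_k,\qquad \pi_k(u)\propto(a-W_k-\log u)^{J/2-1}u^{1/\gamma_k-1}.
$$

With $\zeta=a^{-1/4}$, properties (a) and (b) therefore hold for large $n$ whenever $W_k\le a/2$.

By convexity, $S(\mathbf r)\le\max\{S(\mathbf r+\mathbf y),S(\mathbf r-\mathbf y)\}$. The symmetry of $\boldsymbol\theta_k$ then gives

$$
E\xi_k^0(\zeta)\le2E\xi(\zeta)\to0.\tag{A.11}
$$

So the event $F_k=\{W_k>a/2\}\cup\{\xi_k^0(\zeta)>\eta\}$ has probability $o(1)$, uniformly in $k$. It depends only on the residuals. By (A.8) and Hölder's inequality,

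$$
dP(U_k<s,\ F_k)\le Cs^2E\{e^{(1+\delta)W_k}\mathbf 1(F_k)\}\to0
$$

uniformly in $k$. Hence $ED\to0$, and Lemma 2 yields

$$
E\psi\{\xi(\tau)\}\le\Psi(\lambda)+o(1).\tag{A.12}
$$

This argument remains valid if $w$, and with it $\lambda$, is multiplied by a positive constant.

*Step 3: Marginal tails of the actual scores.* Put $\hat S_k=S(\mathbf v_k)/\hat\sigma_k^2$, with $0/0=0$, and $\hat U_k=\exp(a-\hat S_k)$.

We first control the sample variance. Let $\theta=n^{-1/3}/(2b)$, so that $\theta X^2\le|X|/(2b)$ when $|X|\le n^{1/3}$. For $X=X_{ik}$, a second-order Taylor expansion gives $Ee^{\theta Z}\le e^{C\theta^2}$ for each of

$$
Z=X^2\mathbf 1(|X|\le n^{1/3})-1,\qquad Z=1-X^2,\qquad Z=\pm X.
$$

Chernoff's bound and (C3) now give

$$
P(|\hat\sigma_k^2-1|>Cn^{-1/3})\le4e^{-n\theta^2}+2ne^{-n^{1/3}/b}=o(1/d).\tag{A.13}
$$

Fix $t>0$ and $\beta\ge3$. Define

$$
N(\mathbf v)=\{1+2S(\mathbf v)\}^{1/2},\qquad c=(1+2a-2\log t)^{1/2},\qquad y(\mathbf v)=\beta c\{N(\mathbf v)-c\}.
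$$

With $\ell(y)=1/(1+e^{-y})$, let $\varphi_0=\ell\circ y$ and $\varphi_1=\ell'\circ y$. The first three derivatives of $\ell$ are bounded in absolute value by $C\ell$, and those of $\ell'$ by $C\ell'$. Also $|\partial_i^qN|\le3A_{ii}^{q/2}$ for $q=1,2,3$. With $\epsilon=C\beta cn^{-1/2}$, both $\varphi=\varphi_0$ and $\varphi=\varphi_1$ therefore satisfy

$$
|\partial_i^q\varphi|\le\epsilon^q\varphi\quad(q=1,2,3),\qquad e^{-\epsilon|z|}\le\frac{\varphi(\mathbf v+z\mathbf e_i)}{\varphi(\mathbf v)}\le e^{\epsilon|z|},\tag{A.14}
$$

where $\mathbf e_i$ is the $i$th coordinate vector. Condition (C3) gives $n\epsilon^3\to0$.

We use Lindeberg's replacement argument. Smoothing with relative derivative bounds of this kind is familiar from high-dimensional Gaussian approximation (Chernozhukov, Chetverikov, and Kato 2013). Replace the normal rows by the actual rows one at a time, and at step $i$ expand around the array whose $i$th row is zero. Terms of order at most two have equal expectations. By (A.14) and the independence of the rows, each step changes $E\varphi$ by a factor $1+O(\epsilon^3)$. Thus, uniformly in $k$,

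$$
E\varphi(\mathbf v_k)=\{1+o(1)\}E\varphi(\mathbf g_k),\tag{A.15}
$$

and the same holds for all the intermediate arrays.

Let $\Delta=c\{c-N(\mathbf g_k)\}$. For $z\le c^2$, the event $\{\Delta<z\}$ equals $\{U_k<te^{z-z^2/(2c^2)}\}$, and for all $z$ it is contained in $\{U_k<te^z\}$. By (A.8), $dP(\Delta<z)$ tends to $te^z$ and is at most $C_te^{2z}$ for $z\ge0$. Dominated convergence gives

$$
dE\varphi_1(\mathbf g_k)\le dEe^{-\beta|\Delta|}\to t\int_0^\infty\beta e^{-\beta z}(e^z-e^{-z})\,dz=\frac{2t\beta}{\beta^2-1}.
$$

We have $|\mathbf 1(y>0)-\ell(y)|\le2\ell'(y)$. Outside the event in (A.13), the indicators of $\{\hat U_k<t\}$ and $\{y(\mathbf v_k)>0\}$ can differ only if $|y(\mathbf v_k)|\le C\beta c^2n^{-1/3}=o(1)$. In that case $\varphi_1(\mathbf v_k)\ge1/5$ for large $n$. So outside this event, $|\mathbf 1(\hat U_k<t)-\varphi_0(\mathbf v_k)|\le7\varphi_1(\mathbf v_k)$, and

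$$
\limsup_n\max_k\,dE|\mathbf 1(\hat U_k<t)-\varphi_0(\mathbf v_k)|\le16t/\beta.\tag{A.16}
$$

The same bound holds with $(U_k,\mathbf g_k)$ in place of $(\hat U_k,\mathbf v_k)$. Combining these bounds with (A.15) and letting $\beta\to\infty$, we obtain

$$
dP(\hat U_k<t)\to t,\tag{A.17}
$$

uniformly over the null predictors and the auxiliary variables.

We can now prove (A.3). The derivation of (A.17) applies with $d$ replaced by any real sequence between $d^{1/2}$ and $d^2$. Let $y_1$ and $y_2$ be the points at which $P\{S(\mathbf g_1)>y\}$ equals $d^{-1/2}$ and $d^{-2}$. Taking $t=1$ shows that $P(\hat S_k>y)/P\{S(\mathbf g_1)>y\}\to1$, uniformly in $k$ and $y\in[y_1,y_2]$.

Let $\hat S^*$ be the largest auxiliary score. A further independent auxiliary score would exceed it with probability at most $1/(d+1)$. Splitting according to whether $\hat S^*$ is below, in, or above $[y_1,y_2]$, we find that

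$$
P(\hat S_k>\hat S^*)\le e^{-\sqrt d/2}+\frac{1+o(1)}{d+1}+\frac2{d^2}.
$$

Summing over $k$ proves (A.3).

*Step 4: The joint distribution.* Let $\lambda_n\to\lambda\in(0,\infty)$ and $\hat\xi(t)=w\,\#\{k\le m:\hat U_k<t\}$. Fix $\eta\in(0,1)$. Let $\chi(x)$ be the average of $\psi(x+z)$ against a fixed smooth density supported in $(0,\eta^2)$. Treating $x\ge\eta$ and $x<\eta$ separately, we see that

$$
\psi(x)\le\chi(x)\le\psi\{(1+\eta)x\}+2\eta.\tag{A.18}
$$

The first three derivatives of $\chi$ are bounded by a constant $C_\eta$, and they vanish on $[1,\infty)$.

Apply the same replacement argument to $\chi\{w\sum_k\varphi_0(\mathbf v_k)\}$. Its derivatives vanish unless $w\sum_k\varphi_0(\mathbf v_k)\le1$. By (A.14) and Hölder's inequality, its third derivative in a direction $(z_k)$ within one row is therefore at most

$$
C_\eta\epsilon^3\,w\sum_k\varphi_0(\mathbf v_k)|z_k|^3
$$

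in absolute value. The second part of (A.14) bounds $\varphi_0$ at an intermediate point by $e^{\epsilon|z_k|}$ times its value with that row set to zero, and this value is independent of the row. Hence the total replacement error is at most

$$
C_\eta n\epsilon^3\,wm\,E\varphi_0(\mathbf g_1)=o(1).
$$

By (A.16), on letting $\beta\to\infty$, we conclude that $E\chi\{\hat\xi(t)\}-E\chi\{\xi(t)\}\to0$ for each $t$. Bounded convergence, (A.18), and (A.12) with weight $(1+\eta)w$ now give

$$
E\psi\{\hat\xi(\tau)\}\le\Psi\{(1+\eta)\lambda\}+2\eta+o(1).
$$

Finally, $wV=\hat\xi(\tau_n)$, where $\tau_n=\exp(a-\hat S^*)$ is independent of $\hat\xi$. By (A.17), $P(\tau_n\ge t)\to e^{-t}$, so the Kolmogorov distance between $\tau_n$ and $\tau$ tends to zero. The function $t\mapsto E\psi\{\hat\xi(t)\}$ is monotone with values in $[0,1]$, so replacing $\tau$ by $\tau_n$ costs $o(1)$. Letting $\eta\downarrow0$ proves (A.4). ∎

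### Proof of Theorem 2

We may assume that the predictors have mean zero, and we condition on the responses. Each null score has the same continuous distribution as an auxiliary score, so $EV=m/(d+1)$. It remains to prove (A.4).

Order the responses. Apart from a zero row and column, $\mathbf B\mathbf P\mathbf B^{\mathrm T}$ is the matrix $\{\min(i,l)-il/n\}_{1\le i,l<n}$. This is the inverse of the tridiagonal matrix with entries $(-1,2,-1)$. The nonzero eigenvalues of $\mathbf A$ are therefore

$$
\mu_i=\frac{\sin^2\{\pi/(2n)\}}{\sin^2\{i\pi/(2n)\}},\qquad i=1,\dots,n-1.
$$

Their sum is bounded, and $\mu_2\le1/3$ for $n\ge3$.

Let $Z_k$ be the leading eigencoordinate of $\mathbf v_k$. Let $Q_k$ be the squared norm of the next $\nu=n-2$ coordinates, and let $\alpha_k\le1/3$ be their Rayleigh quotient. The variables $Z_k$, $Q_k$, and $\alpha_k$ are independent. The normal vector $(Z_k)_k$ is independent of the $\sigma$-field $\mathcal F$ generated by the nonleading coordinates of all the columns. The utility $\tilde\omega_k$ is a common increasing function of $S_k'+W_k$, where

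$$
S_k'=\frac\nu2\log(1+Z_k^2/Q_k),\qquad W_k=-\frac\nu2\log(1-\alpha_k).
$$

Since $-\log(1-\alpha)\le5\alpha/4$ on $[0,1/3]$, Jensen's inequality gives

$$
Ee^{2W_k}\le Ee^{5\nu\alpha_k/4}\le Ee^{5Q_k\alpha_k/4}=\prod_{i\ge2}(1-5\mu_i/2)^{-1/2}\le C.
$$

The density of $S_k'$ is proportional to $e^{-y}(1-e^{-2y/\nu})^{-1/2}$. Its ratio to $e^{-y}$ decreases, and its ratio to $y^{-1/2}e^{-y}$ increases. Its hazard rate therefore lies between those of the standard exponential distribution and of $\chi_1^2/2$, so its survival function satisfies

$$
e^x\le H(y-x)/H(y)\le\bar F_1(y-x)/\bar F_1(y),\qquad 0\le x\le y.
$$

Define $a$ by $P(S_k'+W_k>a)=1/d$. Since $H\ge\bar F_1$, we have $a\to\infty$. Thus (A.7) holds with $\delta=1/2$, and $U_k=\exp(a-S_k'-W_k)$ satisfies (A.8).

To apply Lemma 2, take $\varrho_k=|Z_k|$. Let $R_k$ consist of the variables generating $\mathcal F$, the sign of $Z_k$, and the residuals from regressing each $Z_l$ on $Z_k$. Then $1/U_l=e^{W_l-a}(1+Z_l^2/Q_l)^{\nu/2}$ is convex in $\varrho_k$. With $L_k=Q_ke^{2(a-W_k)/\nu}$,

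$$
\varrho_k(u)^2=L_ku^{-2/\nu}-Q_k,\qquad \pi_k(u)\propto\varrho_k(u)^{-1}u^{-1-2/\nu}e^{-\varrho_k(u)^2/2}.
$$

Suppose that $W_k\le a/2$ and $|L_k/\nu-1|\le\nu^{-1/4}$. For large $n$, uniformly in $u\in[\eta,s]$,

$$
\varrho_k(1)^2\ge\min(a,\nu)/4,\qquad \varrho_k(u)^2=\varrho_k(1)^2-2\log u+o(1).
$$

So (a) and (b) hold with $\zeta=\min(a,\nu)^{-1/4}$.

There remain three ways in which $k$ can fail to be good. First, $dP(U_k<s,\ W_k>a/2)\to0$ by (A.8). Second, $L_kU_k^{-2/\nu}=Z_k^2+Q_k$ is a $\chi^2_{\nu+1}$ variable independent of $U_k$, so

$$
dP(\eta\le U_k<s,\ |L_k/\nu-1|>\nu^{-1/4})\to0.
$$

Third, given $\mathcal F$, the variables $\xi_k^0(\zeta)$ and $U_k$ are independent, and the inequality in (A.11) holds conditionally by the same symmetry argument. Therefore

$$
E\big[w\,\#\{k:U_k<s,\ \xi_k^0(\zeta)>\eta\}\mid\mathcal F\big]\le\frac2\eta E\{\xi(\zeta)\mid\mathcal F\}\,E\{\xi(s)\mid\mathcal F\}.
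$$

The first conditional expectation on the right tends to zero in probability, and the second is bounded in probability. Thus $D\to0$ in probability, and Lemma 2 applies. The smallest auxiliary value of $U$ converges in distribution to $\tau$ by (A.8), so (A.4) follows as at the end of Step 4. ∎

### Proof of Theorem 3

Conditions (C1) and (C2) are immediate. Condition on the responses. Their proportion of ones, $\hat\pi$, tends to $1/4$ in probability. For a binary response, $\tilde\omega_k$ is a common multiple of the squared sample correlation $\hat\rho_k^2$ between $X_k$ and $Y$.

Let $x=\{2\log(nd)/(n-2)\}^{1/2}$, which tends to zero. For an auxiliary variable, $\hat\rho^2$ has the $\mathrm{Beta}\{1/2,(n-2)/2\}$ distribution, so

$$
P(\hat\rho^2>x^2)\le(1-x^2)^{(n-2)/2}\le1/(nd).
$$

With probability at least $1-1/n$, no auxiliary variable has $\hat\rho^2>x^2$.

For a null predictor, let $u_1$ and $u_0$ be its proportions of ones, before standardization, in the groups $Y=1$ and $Y=0$. Put $\sigma^2=3/16$. There are attainable values

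$$
u_1=\frac14+\sigma x\sqrt{\frac{1-\hat\pi}{\hat\pi}}+O(n^{-1}),\qquad u_0=\frac14-\sigma x\sqrt{\frac{\hat\pi}{1-\hat\pi}}+O(n^{-1})
$$

for which $\hat\rho_k>x$. By the standard lower bound for binomial probabilities, they occur with probability at least

$$
(n+1)^{-2}\exp[-n\{\hat\pi I(u_1)+(1-\hat\pi)I(u_0)\}],
$$

where $I(u)$ is the Kullback–Leibler divergence of Bernoulli$(u)$ from Bernoulli$(1/4)$. Since $I(1/4+z)=z^2/(2\sigma^2)-z^3/(12\sigma^4)+O(z^4)$, the expression in braces equals $x^2/2-\{2/9+o(1)\}x^3$. Also $nx^2/2=\log(nd)+o(1)$. Hence

$$
mP(\hat\rho_k>x)\ge(n+1)^{-3}\exp[\{2/9+o(1)\}nx^3]\to\infty,
$$

because $nx^3$ is of order $n^{(3\gamma-1)/2}$. The number of null predictors with $\hat\rho_k>x$ is thus binomial with a diverging mean, and $V\to\infty$ in probability. ∎

## REFERENCES

Benjamini, Y., and Yekutieli, D. (2001), "The Control of the False Discovery Rate in Multiple Testing Under Dependency," *The Annals of Statistics*, 29, 1165–1188.

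Chernozhukov, V., Chetverikov, D., and Kato, K. (2013), "Gaussian Approximations and Multiplier Bootstrap for Maxima of Sums of High-Dimensional Random Vectors," *The Annals of Statistics*, 41, 2786–2819.

Daly, F., Lefèvre, C., and Utev, S. (2012), "Stein's Method and Stochastic Orderings," *Advances in Applied Probability*, 44, 343–372.

Datta, S., and Dey, M. (2026), "Some Asymptotic Results on Multiple Testing Under Weak Dependence," arXiv:2602.21359.

Fan, J., and Lv, J. (2008), "Sure Independence Screening for Ultrahigh Dimensional Feature Space," *Journal of the Royal Statistical Society, Ser. B*, 70, 849–911.

Guo, X., Ren, H., Zou, C., and Li, R. (2023), "Threshold Selection in Feature Screening for Error Rate Control," *Journal of the American Statistical Association*, 118, 1773–1785.

Jin, J., Ke, Z. T., and Wang, J. (2026), "Applications of Royen's Gaussian Correlation Inequality in High-Dimensional Testing," arXiv:2610.15188.

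Lehmann, E. L., and Romano, J. P. (2005), "Generalizations of the Familywise Error Rate," *The Annals of Statistics*, 33, 1138–1154.

Liu, W., Ke, Y., Liu, J., and Li, R. (2022), "Model-Free Feature Screening and FDR Control With Knockoff Features," *Journal of the American Statistical Association*, 117, 428–443.

Luo, X., Stefanski, L. A., and Boos, D. D. (2006), "Tuning Variable Selection Procedures by Adding Noise," *Technometrics*, 48, 165–175.

Machkour, J., Muma, M., and Palomar, D. P. (2025), "High-Dimensional False Discovery Rate Control for Dependent Variables," *Signal Processing*, 234, 109990.

Peköz, E. A. (1996), "Stein's Method for Geometric Approximation," *Journal of Applied Probability*, 33, 707–713.

Ramdas, A. (2026), "Anchored Multiple Testing: A Transparent Use of e-Closure to Improve FDR Procedures," arXiv:2610.11279.

Royen, T. (2014), "A Simple Proof of the Gaussian Correlation Conjecture Extended to Some Multivariate Gamma Distributions," *Far East Journal of Theoretical Statistics*, 48, 139–145.

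Sarkar, S. K. (2008), "Generalizing Simes' Test and Hochberg's Stepup Procedure," *The Annals of Statistics*, 36, 337–363.

Šidák, Z. (1967), "Rectangular Confidence Regions for the Means of Multivariate Normal Distributions," *Journal of the American Statistical Association*, 62, 626–633.

Stoppiglia, H., Dreyfus, G., Dubois, R., and Oussar, Y. (2003), "Ranking a Random Feature for Variable and Feature Selection," *Journal of Machine Learning Research*, 3, 1399–1414.

Wei, Z. (2026), "Uniform FDR Consistency of the Benjamini–Hochberg Procedure Under Gaussian Dependence," arXiv:2611.40273.

Zhang, X. (2026), "Exact Simes Inequalities for Two-Sided Gaussian Tests," arXiv:2611.02513.

Zhu, L.-P., Li, L., Li, R., and Zhu, L.-X. (2011), "Model-Free Feature Screening for Ultrahigh-Dimensional Data," *Journal of the American Statistical Association*, 106, 1464–1475.
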